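# The Even Linear Languages Are the Largest Reversal-Closed Length-Preserving Variety of Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A length-preserving variety is a class of languages closed under Boolean operations, quotients by words and inverse letter-to-letter morphisms. We prove that every such variety of context-free languages is contained in one of Amar and Putzolu's families of $k$-linear languages. In particular, the even linear languages are the largest one that is closed under reversal. Examples show that the containment fails without complement, without quotients, or without inverse morphisms. Finally, we obtain a limit on the classes that can be learned by a reduction to regular languages that does not inspect the letters.

## 1 Introduction.

A convenient way to learn a class of languages is to transform the data so that the target becomes regular. Takada [16] and Sempere and García [14] did this for the even linear languages of Amar and Putzolu [1]. In [14], a language is shown to be even linear exactly when it has finitely many quotients by contexts whose two sides have equal length, and the learner joins the letters that lie at equal distances from the two ends. It is natural to ask whether other contexts, or another transformation, would capture more of the context-free languages.

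One variation is known. Amar and Putzolu [2] replaced equal lengths by lengths in a fixed ratio $k$, obtaining the $k$-linear languages, and Semenov [13] proved that a language which is $k$-linear for two different ratios is regular. Each of these families is closed under Boolean operations, quotients and inverse letter-to-letter morphisms. Semenov's theorem compares these families with one another, but does not say whether there are others with the same properties.

Related work treats stronger operations, under which only the regular languages survive. Latteux [7] studied shuffles and intersection-closed rational cones of context-free languages. Barloy, Cadilhac and Ockerlund [4] give conditions under which a shuffle of two nonregular context-free languages is never context-free. Zetzsche, Kuske and Lohrey [17] show that Boolean operations and rational transductions generate the arithmetical hierarchy from any nonregular language.

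Here we prove that every class of context-free languages with the three closure properties above lies inside a single $k$-linear family (Theorem 4). If it is also closed under reversal, all its languages are even linear (Theorem 5). We do not assume linearity, determinism, effectiveness or closure under direct morphic images. Semenov's theorem is a special case.

The proof has two parts. In Section 3, a language whose syntactic monoid has an element of infinite order imposes one ratio on the whole class. In Section 4, every other language of the class is shown to be regular. This second statement is false for context-free languages in general, since the nonprefixes of an infinite square-free word can form a context-free language [9].

## 2 Basic concepts and notation.

Alphabets are finite, $\lambda$ is the empty word, and $\overline L$ is the complement of $L\subseteq\Sigma^*$. The *quotients* of $L$ are the languages $(u,v)L=\{w\mid uwv\in L\}$. We write $x\equiv y$ when $uxv\in L\Leftrightarrow uyv\in L$ for all $u,v$. The language $L$ is regular iff this congruence has finite index. It is *periodic* if every word $x$ satisfies $x^i\equiv x^j$ for some $i<j$.

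A *coding* is a letter-to-letter morphism. For words of equal length, $u\otimes v$ is the word over the product alphabet with *tracks* $u$ and $v$. We put $L\otimes K=\{u\otimes v\mid u\in L,\ v\in K,\ |u|=|v|\}$.

**Definition 1.** A *variety* $\mathcal V$ assigns to every alphabet a nonempty set of languages, and is closed under Boolean operations, quotients and inverse codings.

These are the length-preserving varieties of [15], without the requirement that the languages be regular. A variety is closed under $\otimes$, since $L\otimes K$ is an intersection of two inverse images under codings.

Let $k=q/p$ be a positive rational in lowest terms. A grammar is *$k$-linear* if its rules have the forms $A\to xBy$ with $|y|=k|x|$ and $A\to z$, where $x,y,z$ are terminal words. The resulting family is $\mathcal L_k$, and $\mathcal L_1$ is the family of even linear languages. We use the following characterization ([2]; Theorem 3 of [14] for $k=1$):

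$$L\in\mathcal L_k\iff\{(u,v)L : |v|=k|u|\}\text{ is finite.}\tag{1}$$

Indeed, the rules can be normalized so that $|x|=p$, $|y|=q$ and $|z|<p+q$, and then each of these quotients is a union of languages of nonterminals. Conversely, the quotients can serve as nonterminals.

By (1), $\mathcal L_k$ contains the regular languages and is closed under Boolean operations and inverse codings. It is closed under quotients because $(u,v)((s,t)L)=(s',t')((u',v')L)$, where $su=u's'$, $vt=t'v'$, $|u'|=|u|$ and $|v'|=|v|$. So $\mathcal L_k$ is a variety. The grammars show that it is closed under codings, and that reversal maps it onto $\mathcal L_{1/k}$.

We need a pumping lemma with excluded positions, in the style of Bader and Moura [3]. The bound in its last item does not depend on the number of excluded positions.

**Lemma 1** *Every context-free language $L$ has a constant $c$ with the following property. Let $w\in L$ have at most $r$ protected positions, and let $P$ be an interval of at least $c(r+1)$ unprotected positions. Then $w=w_0xw_1yw_2$, where*

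- *$w_0x^nw_1y^nw_2\in L$ for all $n\ge0$;*
- *each of $x,y$ avoids the protected positions and lies either inside or outside $P$;*
- *$x$ and $y$ together contain between $1$ and $c$ positions of $P$.*

**Proof**

Take a grammar in Chomsky normal form with $N$ nonterminals, put $c=6N2^N+3$, and fix a derivation tree of $w$. Its *skeleton* is the union of the paths from the root to the protected leaves and to the first and last leaves of $P$. Each subtree hanging from the skeleton lies inside or outside $P$. If one inside $P$ has more than $2^N$ leaves, the usual pumping argument within that subtree suffices.

Otherwise, consider the nonbranching nodes of the skeleton, which form at most $2r+3$ chains. By the choice of $c$, some chain has $N+1$ subtrees inside $P$ hanging on the same side. The subtrees on that side cover an interval containing no skeleton leaf, so they are all inside $P$. Those on the other side are outside $P$, because the interior of $P$ contains no skeleton leaf. Among the parents of $N+1$ consecutive subtrees on the first side, two have the same label. They give the factorization, with at most $N2^N$ pumped positions in $P$. ∎

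## 3 Languages that are not periodic.

We begin with languages that mark a fixed fraction of the length of a word.

**Definition 2.** Let $p,q$ be positive integers and $\psi(w)=p|w|_b-q|w|_a$. A language $R\subseteq a^*b^*$ is a *ruler of ratio $q/p$* if

- $\psi$ is bounded below on $R$ or bounded above on $R$;
- for some $D$ and all sufficiently large $n$, $R$ contains a word of length $n$ with $|\psi|\le D$.

The next theorem is a relative of the resynchronization of rational relations with bounded length difference [5].

**Theorem 1** *If $R$ is a ruler of ratio $k$ and $K\otimes R$ is context-free, then $K\in\mathcal L_k$.*

**Proof**

Take a grammar for $(K\otimes R)\setminus\{\lambda\}$ in Chomsky normal form, without useless symbols. Evaluate $\psi$ on the second track, and suppose it is bounded below on $R$; the other case is symmetric.

Fixing one context for each nonterminal shows that $\psi$ is bounded below on the words derived from nonterminals. Fixing one derived word for each nonterminal shows that $\psi$ is bounded below on their contexts. Hence there is $B\ge1$ with this property: in a derivation tree of a word with $|\psi|\le D$, every node with yield $z$ and context $(s,t)$ satisfies $|\psi(z)|\le B$ and $|\psi(st)|\le B$.

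Call a node of such a tree *mixed* if the second track of its yield contains both letters. Any other node has a yield of length at most $B$. Two siblings cannot both be mixed, since $R\subseteq a^*b^*$. So, for a word longer than $B$, the mixed nodes form a path from the root. Along it $|st|$ grows by at most $B$ per step, and the last yield has length at most $2B$. At a mixed node the second track of $s$ is in $a^*$ and that of $t$ is in $b^*$, so $\bigl|p|t|-q|s|\bigr|\le B$.

Choose $B'\ge3B$ beyond the length threshold in Definition 2. Let $|v|=k|u|$, $uwv\in K$ and $|w|\ge B'$. Put $uwv$ over a word of $R$ with $|\psi|\le D$, and take the first mixed node with $|st|\ge|uv|+B$. It exists and has $|st|<|uv|+2B$. Moreover,

$$(p+q)|s|\ge p|st|-B\ge p|uv|=(p+q)|u|,$$

and likewise $|t|\ge|v|$. Let $X$ be its label, and $K_X$ the set of first tracks of the words derived from $X$. Then $w\in s'K_Xt'\subseteq(u,v)K$ for some $s',t'$ with $|s't'|<2B$.

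Thus $(u,v)K$ is a union of words shorter than $B'$ and of languages taken from a fixed finite list. By (1), $K\in\mathcal L_k$. ∎

**Lemma 2** *If a ruler $R$ of ratio $q/p$ belongs to $\mathcal L_{q'/p'}$, then $q/p=q'/p'$.*

**Proof**

The sequence $(a^{p'n},b^{q'n})R$ takes finitely many values, and each term determines the next. So it is eventually periodic, say with period $d$. Given $j$, take a sufficiently long word of $R$ with $|\psi|\le D$. Both of its blocks are long, so we can either add or remove $p'jd$ letters $a$ and $q'jd$ letters $b$ without leaving $R$. This changes $\psi$ by $\pm jd(pq'-qp')$. Since $\psi$ is bounded on one side, $pq'=qp'$. ∎

To construct rulers we enlarge a variety $\mathcal V$. Let $\widehat{\mathcal V}$ consist of the finite unions of languages $\theta(K\cap F)$, with $K\in\mathcal V$, $F$ regular and $\theta$ a coding. This class contains $\mathcal V$. It is closed under union, codings, intersection with regular languages, quotients and $\otimes$; the last two operations are performed on $K$ and $F$ separately.

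Hence $\widehat{\mathcal V}$ is closed under *letter-to-letter transductions*, that is, the maps sending $K$ to the second track of $(K\otimes\Delta^*)\cap F$, with $F$ regular. If $\mathcal V$ is contained in the context-free languages, or in $\mathcal L_k$, then so is $\widehat{\mathcal V}$.

We now extract a ruler by comparing a language with its quotients. A similar comparison is used for deterministic context-free languages in [6].

**Theorem 2** *If a variety $\mathcal V$ of context-free languages contains a language $L$ that is not periodic, then $\widehat{\mathcal V}$ contains a ruler.*

**Proof**

Let $x$ be a word whose powers are pairwise inequivalent.

- *A common period.* The language $\{u\#^iv\mid ux^iv\in L\}$ and its analogue for $\overline L$ are context-free. Apply Lemma 1 to both, protecting $u$ and $v$, and let $m$ be the factorial of the larger constant. For all $u,v$ we obtain

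$$ux^iv\in L\iff ux^{i+m}v\in L\qquad\text{for all sufficiently large } i.\tag{2}$$

- *The exceptions.* Let $\dot x$ be a copy of $x$ over a disjoint alphabet, and put
$$H=\{u\dot x^iv\mid i\ge1,\ ux^iv\in L,\ ux^{i+m}v\notin L\}.$$
Since $x^i\not\equiv x^{i+m}$ for every $i$, we may assume that $i$ is unbounded in $H$, replacing $L$ by $\overline L$ if necessary. By (2), only finitely many $i$ occur for each pair $u,v$.

  For each $t$ of length $m|x|$, the language $L\otimes(\lambda,t)\overline L$ is in $\mathcal V$. On input $w\otimes w'$, a letter-to-letter transducer can guess a factorization $w=ux^iv$, write $u\dot x^iv$, and check that $w't=ux^{i+m}v$ with a buffer of $m|x|$ letters. Taking the union over $t$ gives $H\in\widehat{\mathcal V}$.

- *Two blocks.* Apply Lemma 1 to a word $u\dot x^iv\in H$ with $i$ large, taking the dotted block as $P$. The pumped positions cannot all be in $P$, for then infinitely many exponents would occur with the same $u,v$. So a nonempty factor $y$ of $u$ or of $v$ is pumped together with the block. Suppose that $v=v_1yv_2$, and put
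$$R_0=\{a^{|ux^i|}\,b^{|v_1y^jv_2|}\mid u\dot x^iv_1y^jv_2\in H\},$$
where $i$ and $j$ vary. This is a letter-to-letter image of $H$, so $R_0\in\widehat{\mathcal V}$. The number of letters $a$ is unbounded in $R_0$, but bounded for each fixed number of letters $b$.

- *The ratio.* By Parikh's theorem [12], $\{(r,s)\mid a^rb^s\in R_0\}$ is a finite union of linear sets. By the previous step, some period $(p,q)$ has $p>0$, and every such period has $q>0$. Choose one with $q/p$ least. The corresponding $\psi$ is nonnegative on all periods, so it is bounded below on $R_0$. It is constant on a subset $\{a^{r_0+pn}b^{s_0+qn}\mid n\ge0\}$ of $R_0$. Therefore $\bigcup_{0\le j<p+q}(\lambda,b^j)R_0$ is a ruler in $\widehat{\mathcal V}$.

If instead $u=u_1yu_2$, use the words $a^{|u_1y^ju_2|}b^{|x^iv|}$. The two coordinates exchange roles, and $\psi$ is bounded above. ∎

## 4 Periodic languages.

Throughout this section, $L$ is periodic and the eight languages $K_1\otimes K_2\otimes K_3$ with $K_i\in\{L,\overline L\}$ are context-free. By projection, so are $L\otimes L$ and $L\otimes\overline L$. Our aim is to prove that $L$ is regular.

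A nonempty word $e$ is *idempotent* if $e\equiv e^2$. A word is *elastic* if it has an idempotent factor. By periodicity, for each $c$ there is $h=h(c)\ge1$ such that $x^h$ is idempotent whenever $1\le|x|\le c$.

**Definition 3.** For words $\alpha,\beta,\gamma$, let $M_{\alpha,\beta,\gamma}$ be the 0–1 matrix on $\Sigma^*\times\Sigma^*$ whose entry $(u,v)$ is $1$ iff $\alpha u\beta v\gamma\in L$. A matrix is *finite* if it has finitely many distinct rows. It is *bounded* if the number of distinct rows of its restriction to $\Sigma^i\times\Sigma^j$ is bounded independently of $i,j$.

A 0–1 matrix with $C$ distinct rows has at most $2^C$ distinct columns, so columns could be used instead. If a matrix is cut into boundedly many blocks, each with boundedly many distinct rows, then it has boundedly many distinct rows.

We first treat the case where all three words are elastic. One track can then slide along another, which permits a crossing argument of the kind used for shuffles (compare [4, 7]).

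**Lemma 3** *If $\alpha,\beta,\gamma$ are elastic, then $M_{\alpha,\beta,\gamma}$ is finite.*

**Proof**

Write $\alpha=\alpha_0e\alpha_1$, $\beta=\beta_0f\beta_1$ and $\gamma=\gamma_0g\gamma_1$, with $e,f,g$ idempotent. Replacing them by powers, we may assume $|e|=|f|=|g|$. Given an entry $(u,v)$, put $U=e\alpha_1u\beta_0f$ and $V=f\beta_1v\gamma_0g$. Every word of

$$\alpha_0\,e^*\,U\,f^*\,V\,g^*\,\gamma_1\tag{3}$$

is equivalent to $\alpha u\beta v\gamma$.

Fix a grammar for $L\otimes L$ in Chomsky normal form. For each entry equal to $1$, choose $n\ge|U|,|V|$ and a derivation tree of

$$(\alpha_0Uf^nVg^n\gamma_1)\otimes(\alpha_0e^nUf^nV\gamma_1).$$

Let $U_t,V_t$ be the intervals occupied by $U,V$ on track $t$. They are disjoint and occur in the order $U_1,U_2,V_1,V_2$.

Let $\nu_t$ be the lowest common ancestor of the last leaf of $U_t$ and the first leaf of $V_t$. If the yield of $\nu_t$ began in $U_t$ and ended in $V_t$ for both values of $t$, the two yields would overlap without being nested, which is impossible. So, for some $t$, a child of $\nu_t$ covers one of $U_t,V_t$ and is disjoint from the other.

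Colour the entry with $t$, the label of this child, which of the two intervals it covers, and the locations of the two ends of its yield on track $t$. A location is one of the five zones $\alpha_0,e^*,f^*,g^*,\gamma_1$ of (3), together with an offset within the corresponding word $\alpha_0,e,f,g,\gamma_1$. There are finitely many colours.

Suppose that $(u,v)$ and $(u',v')$ have the same colour. Exchanging the chosen subtrees produces, on track $t$, words of the form (3) for $(u,v')$ and for $(u',v)$. So these entries also equal $1$. Consequently a row is determined by the set of colours occurring in it. ∎

The next lemma removes the elastic words one at a time. It is where three tracks are used.

**Lemma 4** *Let $M=M_{\alpha,\beta,\gamma}$, where one designated word among $\alpha,\beta,\gamma$ is empty. Let $M[z]$ be the matrix obtained by putting $z$ in that place. If $M[z]$ is finite for every elastic $z$, then $M$ is bounded.*

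**Proof**

Let $c$ satisfy Lemma 1 for both $L\otimes\overline L\otimes\overline L$ and $\overline L\otimes L\otimes L$. Put $h=h(c)$ and $N=c(|\alpha\beta\gamma|+5)$. Write $u\approx u'$ if $u,u'$ have the same row in $M[z']$ for every elastic $z'$ with $|z'|\le N+hc$. Define $v\approx' v'$ in the same way with columns. Both equivalences have finite index.

Fix any word $z$ of length $N$. We claim that there are no $u\approx u'$ and $v\approx'v'$ with $|u|=|u'|$, $|v|=|v'|$ and

$$M[z](u',v)\ne M[z](u,v)\ne M[z](u,v').\tag{4}$$

Otherwise, write the words for the entries $(u,v)$, $(u',v)$, $(u,v')$ on three tracks. The result belongs to one of the two languages above. Protect the positions of $\alpha,\beta,\gamma$, and the first and last positions of $u$ and of $v$. Apply Lemma 1 with $P$ the occurrence of $z$, and pump with exponent $h$. This turns $z$ into an elastic word $z'$ of length at most $N+hc$. At most one pumped factor is outside $P$, and it lies within the zone of $u$ or within the zone of $v$.

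- If the zone of $u$ is unchanged, the first two tracks give $M[z'](u,\tilde v)\ne M[z'](u',\tilde v)$ for some $\tilde v$. This contradicts $u\approx u'$.
- Otherwise the zone of $v$ is unchanged. The first and third tracks give $M[z'](\tilde u,v)\ne M[z'](\tilde u,v')$ for some $\tilde u$. This contradicts $v\approx'v'$.

Now cut the restriction of $M[z]$ to $\Sigma^i\times\Sigma^j$ into blocks by the two equivalences. A nonconstant row and a nonconstant column of the same block would meet at an entry satisfying (4). So in each block all rows are constant or all columns are constant, and the block has at most two distinct rows. Hence $M[z]$ is bounded.

Depending on the designated place, $M[z](u,v)$ equals $M(zu,v)$, $M(uz,v)$ or $M(u,vz)$. Thus, for $i,j\ge N$, the restriction of $M$ to $\Sigma^i\times\Sigma^j$ consists of $|\Sigma|^N$ restrictions of these bounded matrices. If $i<N$ or $j<N$, it has boundedly many rows or columns. ∎

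**Lemma 5** *For idempotent $e,g$, there are finitely many quotients $(s,t)L$ with $s\in\Sigma^*e\Sigma^*$ and $t\in\Sigma^*g\Sigma^*$.*

**Proof**

We start with an observation. Let $M$ be bounded and $d\ge1$. Suppose that every word of a set $X$ has the same row as some word of $X$ that is $d$ letters longer, and that the same holds for a set $Y$ and columns. Then $M$ is finite on $X\times Y$. Indeed, after splitting $X$ and $Y$ by length modulo $d$, any finitely many rows and columns of a block can be reproduced inside a single $\Sigma^i\times\Sigma^j$.

In particular, if $f$ is idempotent and $M_{\alpha,f,\gamma}$ is bounded, then it is finite, because we can replace $u$ by $uf$ and $v$ by $fv$. We now use Lemma 4 three times.

- For $f$ idempotent and $\gamma$ elastic, Lemmas 3 and 4 show that $M_{\lambda,f,\gamma}$ is bounded, hence finite.
- Lemma 4 then shows that $M_{\lambda,f,\lambda}$ is bounded, hence finite.
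- For elastic $\beta$, the matrix $M_{\lambda,\beta,\lambda}$ is a submatrix of some $M_{\lambda,f,\lambda}$, so it is finite. By Lemma 4, $M_{\lambda,\lambda,\lambda}$ is bounded.

By the observation with $d=|e||g|$, the matrix $M_{\lambda,\lambda,\lambda}$ is finite on $\Sigma^*e\Sigma^*\times\Sigma^*g\Sigma^*$. If $s,s'$ have the same row there and $t,t'$ have the same column, then

$$swt\in L\iff s'wt\in L\iff s'wt'\in L$$

for every $w$. So $(s,t)L=(s',t')L$. ∎

We finish with the method of least representatives, which is standard in the study of finiteness conditions for semigroups [8].

**Theorem 3** *Let $L$ be periodic, and suppose that $K_1\otimes K_2\otimes K_3$ is context-free for all $K_i\in\{L,\overline L\}$. Then $L$ is regular.*

**Proof**

Let $c$ satisfy Lemma 1 for $L\otimes\overline L$, and put $h=h(c)$. Let $E$ be the set of words having a factor $x^h$ with $1\le|x|\le c$. By Lemma 5, there are finitely many quotients $(s,t)L$ with $s,t\in E$. Write $z\sim z'$ if $z,z'$ belong to exactly the same of these quotients. Let $n$ be the index of $\sim$, and put $N=c(n+hc+1)$. We claim that

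$$z\sim z',\quad |z|=|z'|=n,\quad |s|,|t|\ge N\quad\Longrightarrow\quad szt\equiv sz't.\tag{5}$$

If this fails, we can absorb a distinguishing context into $s,t$ and assume that $szt\in L$ and $sz't\notin L$. Apply Lemma 1 to $szt\otimes sz't$, protecting the $n$ middle positions and taking $s$ as $P$. Pumping with exponent $h$ gives $s_1zt_1\in L$ and $s_1z't_1\notin L$, with $s_1\in E$ and $|t_1|\ge N$.

Apply the lemma again, taking $t_1$ as $P$ and also protecting the factor $x^h$ of $s_1$. We get $s_2zt_2\in L$ and $s_2z't_2\notin L$ with $s_2,t_2\in E$. This contradicts $z\sim z'$ and proves (5).

Suppose that $L$ is not regular. Order words by length and then lexicographically. The least words of the classes of $\equiv$ form an infinite set closed under taking factors. By König's lemma there is an infinite word $\xi$ all of whose factors are least in their classes. Since $L$ is periodic, $\xi$ is not ultimately periodic.

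An infinite word that is not ultimately periodic has at least $n+1$ factors of length $n$ [10]. Apply this to $\xi$ with its first $N$ letters removed. Two of these factors satisfy $z<z'$ and $z\sim z'$. Then $\xi$ has a factor $sz't$ with $|s|=|t|=N$, which by (5) is equivalent to the smaller word $szt$. This is a contradiction. ∎

## 5 A characterization of the Even Linear Languages by maximality.

The two cases together give the classification.

**Theorem 4** *Every variety $\mathcal V$ of context-free languages is contained in $\mathcal L_k$ for some positive rational $k$. If $\mathcal V$ contains a nonregular language, then $k$ is unique. The maximal varieties of context-free languages are exactly the families $\mathcal L_k$.*

**Proof**

If all languages of $\mathcal V$ are regular, any $k$ will do. Otherwise, by Theorem 3, $\mathcal V$ contains a language that is not periodic. By Theorem 2, $\widehat{\mathcal V}$ contains a ruler $R$, of some ratio $k$. For every $K\in\mathcal V$, the language $K\otimes R$ is in $\widehat{\mathcal V}$, so it is context-free. Theorem 1 gives $K\in\mathcal L_k$.

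If also $\mathcal V\subseteq\mathcal L_{k'}$, then $R\in\widehat{\mathcal V}\subseteq\mathcal L_{k'}$, and $k'=k$ by Lemma 2. Finally, $\mathcal L_{q/p}$ contains the nonregular language $\{a^{pn}b^{qn}\mid n\ge0\}$. So it lies in no other $\mathcal L_{k'}$, and is therefore maximal. ∎

Taking $\mathcal V=\mathcal L_k\cap\mathcal L_{k'}$ with $k\ne k'$ gives Semenov's theorem [13].

**Theorem 5** *The even linear languages form the largest variety of context-free languages that is closed under reversal.*

**Proof**

The family $\mathcal L_1$ is such a variety. Let $\mathcal V$ be another one. By Theorem 4, $\mathcal V\subseteq\mathcal L_k$ for some $k$, and by reversal $\mathcal V\subseteq\mathcal L_{1/k}$. So either $k=1$ or all languages of $\mathcal V$ are regular. In both cases $\mathcal V\subseteq\mathcal L_1$. ∎

The following examples show that Theorem 4 needs quotients, inverse codings and complement.

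**Example 1.** Take the languages whose words of even length form a language of $\mathcal L_1$ and whose words of odd length form a language of $\mathcal L_2$. They are context-free, and the class is closed under Boolean operations and inverse codings. It contains $\{a^nb^n\mid n\ge0\}$ and $\{a^nb^{2n}\mid n\text{ odd}\}$. By Semenov's theorem, no $\mathcal L_k$ contains both.

**Example 2.** Take the languages $\{w\in\{a,b\}^* : |w|_a-|w|_b\in Z\}$, with $Z\subseteq\mathbb Z$ finite or cofinite. They are context-free, and the class is closed under Boolean operations and quotients. For $Z=\{0\}$ the language is not linear.

**Example 3.** Let $C\subseteq\{a,b\}^*$ be the set of nonprefixes of $\xi=b\,a\,b\,a^2b\,a^3b\cdots$, a variant of Goldstine's language. Take the finite unions of finite intersections of languages $\theta^{-1}((u,v)C)$, with $\theta$ a coding. This class is closed under union, intersection, quotients and inverse codings. The Parikh image of $\overline C$ is not semilinear, so $C$ belongs to no $\mathcal L_k$.

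We show that all languages of the class are context-free. A finite transducer can turn $w$ into $m$ words $u_j\theta_j(w)v_j$, aligned on the left and padded with blanks. So it suffices for a pushdown automaton to verify that $m$ aligned words all belong to $C$.

A word of $C$ either starts with $a$ or first departs from $\xi$ at some block $a^i$, by closing it too early or letting it run too long. The finite control detects an initial $a$ and departures with $i\le2m$. Consider the remaining departure indices, at most $m$ in number, in increasing order. Pair each $i$ with the largest $i'<i$ that is neither one of these indices nor already paired. Then $i-i'<2m$, and any two pairs are nested or disjoint.

The automaton guesses the blocks $i'$, the differences $i-i'$ and the tracks belonging to each pair. For each pair it pushes the earlier block, checks that these tracks agree from there until the block $i-i'$ places later, and then pops. While popping, it verifies that each of these tracks closes the later block too early or lets it run too long, compared with the pushed length plus $i-i'$. No prefix of $\xi$ passes this test. If all $m$ words are in $C$, the correct guesses succeed with one stack, since the pairs do not cross.

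## 6 Application to the learning problem.

The learner of [14] applies a transformation $\sigma$ to the sample, infers a regular language, and returns its inverse image. We consider what happens when $\sigma$ is replaced.

**Definition 4.** A *transformation* $\tau$ gives, for every alphabet $\Sigma$, an alphabet $\Gamma_\Sigma$ and a map $\tau_\Sigma:\Sigma^*\to\Gamma_\Sigma^*$. It is *letter-blind* if for every coding $\theta:\Sigma^*\to\Delta^*$ there is a coding $\theta'$ with $\tau_\Delta\circ\theta=\theta'\circ\tau_\Sigma$. Its *hypothesis class* $\mathcal C_\tau$ consists of the languages $\tau_\Sigma^{-1}(F)$ with $F$ regular.

This covers every transformation that rearranges, repeats or deletes letters, or joins them into groups of bounded size, by a rule depending only on the length of the word. The rule need not be computable.

**Theorem 6** *Let $\tau$ be letter-blind, and suppose that all languages of $\mathcal C_\tau$ are context-free.*

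- *If $\mathcal C_\tau$ contains the even linear languages, then it contains nothing else.*
- *If $\mathcal C_\tau$ is closed under quotients, then $\mathcal C_\tau\subseteq\mathcal L_k$ for some $k$. If it is also closed under reversal, we can take $k=1$.*

**Proof**

Inverse images commute with Boolean operations, and $\theta^{-1}(\tau_\Delta^{-1}(F))=\tau_\Sigma^{-1}(\theta'^{-1}(F))$. So $\mathcal C_\tau$ is closed under Boolean operations, inverse codings and $\otimes$. The first statement follows from Theorem 1, applied to the even linear ruler $\{a^nb^n,\ a^nb^{n+1}\mid n\ge0\}$. The second follows from Theorems 4 and 5. ∎

Each of these bounds is attained. For $k=q/p$, let $\sigma_k$ repeatedly join the first $p$ and the last $q$ remaining letters into one symbol, with a final symbol for the fewer than $p+q$ letters left over. This transformation is letter-blind. The correspondence between rules and transitions in Theorem 1 of [14] shows that $\sigma_k(L)$ is regular iff $L\in\mathcal L_k$, and that $\mathcal C_{\sigma_k}=\mathcal L_k$.

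By Theorem 4, every variety of context-free languages can therefore be identified in the limit from complete presentation by the scheme of [14], using one fixed $\sigma_k$ and a regular language learner such as [11]. Among varieties of context-free languages, changing the ratio is the only way to take that scheme beyond the even linear languages.
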